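# Minimum Sum Energy of Over-the-Air Gradient Transmission for Federated Gaussian Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—In over-the-air federated learning, the devices pay for their local gradients, but the model is moved only by the sum, in which these gradients can largely cancel. We determine the resulting energy cost for linear regression with Gaussian features, noiseless labels, and static channels, when the dimension grows before the number of iterations does. Each device may send any linear combination of its gradients at the broadcast models, and the server algorithm is arbitrary. Fix $K\ge2$ devices with data shares $\beta_k$ and channel gains $h_k$. As the condition number $\kappa$ grows, the minimum sum energy per dimension and per nat of reduction in the optimality gap is asymptotic to $\sum_k\beta_k(1-\beta_k)h_k^{-2}\,\sqrt\kappa\ln^2\kappa/(16\pi^2)$ times the noise variance. A single device needs only $O(\sqrt\kappa)$, whereas the energy-efficient controlled descent algorithm (EECDA) needs $\Omega(\kappa)$. In the limit of many identical devices, we find the minimum exactly for every $\kappa$. Both limits are achieved by channel inversion with a learning rate that depends on the age of each received gradient.**

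## I. Introduction

Over-the-air computation lets a parameter server collect the sum of many local gradients in one transmission. Adhikary and Mehta [1] proposed EECDA for this setting. It inverts the channels and holds the effective learning rate at a target value. They evaluated it by the sum energy needed to reach a given optimality gap, on a Gaussian regression problem split among the devices. We ask how small this energy can be when the powers, the broadcast models, and the update rule are all free.

Iteration counts do not settle this question. Many weak transmissions may cost less than a few strong ones. Moreover, when the loss is ill-conditioned, most of the transmitted energy can go into components that cancel in the air.

Power control for a given descent rule is optimized in [1]–[3], and momentum is used over fading channels in [4]. Converses for over-the-air optimization of convex Lipschitz losses appear in [5], [6]. They do not address linear convergence or conditioning. The converses for regression in [7], [8], and for federated optimization under interpolation in [9], count queries or rounds. With a single device at a fixed signal-to-noise ratio, the channel noise is proportional to the gradient norm. The accelerated method of [10] then needs $O(\sqrt\kappa)$ energy per nat. We know of no earlier sharp characterization of the sum energy for split data.

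### A. Contributions

All statements refer to the model of Section II.

- For any fixed $K\ge2$, data shares, and channel gains, we find the minimum energy per nat as $\kappa\to\infty$, including its constant. Splitting the data between just two devices already forces the factor $\ln^2\kappa$.
- For equal shares and gains, we find the exact limit as $K\to\infty$ for every $\kappa>1$.
- We construct *filtered descent*, which achieves both limits, and show that EECDA needs energy of order at least $\kappa$.

We borrow several ideas. Geometrically growing amplitudes come from feedback coding [11]. Random rotations that reduce arbitrary algorithms to linear-span ones are used in [8], [12]. Yarotsky [13] designs infinite-memory gradient methods from analytic functions, for sampling noise and power-law spectra. Our filter shape and the factor $(\pi^{-1}\ln)^2$ have counterparts in the square-root factorizations of private learning [14], [15]. The main new step is a converse for all adaptive, time-varying schemes. It uses the logarithm of the server's precision as a clock, and thereby assigns a transfer function to every scheme.

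### B. Organization and Notations

The model is in Section II and the energy limits are in Section III. Section IV constructs filtered descent, Section V compares it with existing schemes, and Section VI concludes.

Notations: The adjoint is denoted by $\dagger$. Complex inner products are conjugate-linear in the first argument. The average over the unit circle is $\mathrm{av}[\cdot]$, and $a\sim b$ means $a/b\to1$. We write $\psi(f)=|f|^2/(1-|f|^2)$.

## II. System Model

Device $k\in\{1,\dots,K\}$ holds a matrix $X_k\in\mathbb R^{D_k\times M}$ and the labels $X_kw^*$. All entries of the $X_k$ and of $w^*$ are independent $\mathcal N(0,1)$ variables. This is the experiment of [1] without label noise. As $M\to\infty$, we let $D_k/M\to d_k=\beta_kd$, where $d>1$, $\beta_k>0$, and $\sum_k\beta_k=1$.

Let $A_k=X_k^TX_k/M$ and $A=\sum_kA_k$. The local gradients and the optimality gap are
$$g_k(w)=A_k(w-w^*),\qquad G(w)=\tfrac12\langle w-w^*,A(w-w^*)\rangle .\tag{1}$$
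The limiting spectrum of $A$ is $[\delta,L]$, with $\delta=(\sqrt d-1)^2$ and $L=(\sqrt d+1)^2$ [16]. We set $\kappa=L/\delta$, so that $\kappa\to\infty$ as $d\downarrow1$.

### A. Admissible Schemes

In iteration $n\le N$, the server broadcasts $w(n)$ without error. Device $k$ sends $s_k(n)$ and the server receives $y(n)$, where
$$s_k(n)=\sum_{j\le n}p_{knj}\,g_k(w(j)),\qquad y(n)=\sum_kh_ks_k(n)+z(n).\tag{2}$$
The gains $h_k>0$ are fixed. The noise vectors $z(n)$ are independent $\mathcal N(0,I_M)$, so energy is measured in units of the noise variance.

The server learns, at no cost, all inner products among the models, received vectors, and local gradients generated so far. This includes the gradient norms that EECDA uses. The real coefficients $p_{knj}$, the models, and the output $w(N+1)$ are arbitrary, possibly randomized, functions of what the server knows. Scheduling, unequal weights, and momentum at either end are thus allowed. Local training steps and coded transmissions are not.

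### B. Energy per Nat

The sum energy per dimension is $E=M^{-1}\sum_{k,n}\|s_k(n)\|^2$. Let $\mathcal E(\epsilon)$ be the infimum of all $E_0$ for which some $N$ and some sequence of $N$-iteration schemes satisfy
$$\lim_{M\to\infty}\Pr\big[E\le E_0,\ G(w(N+1))\le\epsilon\,G(0)\big]=1 .$$
The *minimum energy per nat* is
$$C^\star=\liminf_{\epsilon\to0}\ \mathcal E(\epsilon)/\ln(1/\epsilon).$$
Our upper bounds also hold for the limit superior. They hold under any positive peak power limit as well, since a transmission can be replaced by $m$ copies with amplitude scaled by $1/\sqrt m$.

## III. Energy Analysis

Define
$$H=\sum_k\frac{\beta_k(1-\beta_k)}{h_k^2},\qquad J=\sum_k\frac{\beta_k^2}{h_k^2}.$$

**Result 1:** Fix $K\ge2$, the shares $\beta_k$, and the gains $h_k$. As $\kappa\to\infty$,
$$C^\star\sim H\,\frac{\sqrt\kappa\,\ln^2\kappa}{16\pi^2}.\tag{3}$$

*Proof:* See Appendices C and F. ■

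For the next result, let $b=b(d)>0$ solve
$$\frac4\pi\int_0^\infty\frac{\operatorname{arsinh}\big(\sqrt{1+t^2}/b\big)}{1+t^2}\,dt=\ln d .\tag{4}$$
The left side decreases continuously from $\infty$ to $0$ as $b$ grows. Hence, $b(d)$ is unique and continuous. Put
$$C_\infty(d)=\frac1{4\pi}\int_0^\infty\left(\sqrt{1+\frac{b^2}{1+t^2}}-1\right)dt .\tag{5}$$

**Result 2:** Let $\beta_k=1/K$ and $h_k=1$. For every $d>1$ and every $K$,
$$\Big(1-\sqrt{d/K}\Big)^2C_\infty(d)\le C^\star\le\Big(1+\frac{d+2\sqrt d}{K}\Big)C_\infty(d).\tag{6}$$
In particular, $C^\star\to C_\infty(d)$ as $K\to\infty$.

*Proof:* See Appendices D and F. ■

Three observations explain these results.

- Under channel inversion, the energy of an iteration is proportional to $2HG+J\|\nabla G\|^2$; see (18). The first term is the energy that cancels in the air. It dominates when the error lies in directions of low curvature, and it vanishes for $K=1$.
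- Channel inversion attains (3). Unequal weights or scheduling cannot improve the leading term, however unequal the fixed gains are.
- The gain from coherent combining saturates as $K$ grows. For $b\to0$, (4) and (5) give $d\sim16/b^2$ and $C_\infty\sim b^2/16$. Thus, $C_\infty(d)\sim1/d$ for large $d$.

## IV. Filtered Descent

Call $(f,\rho)$ a *filter* if $0<\rho<1$ and $f$ is analytic in the unit disc, has real coefficients, and satisfies
$$f(0)=0,\qquad\sup|f|<1,\qquad f(\rho)=d^{-1/2}.$$
Define learning rates $\eta_1,\eta_2,\dots$ by the power series
$$\sum_{j\ge1}\eta_j\zeta^j=S(\rho\zeta),\qquad S=\frac{f}{(1-\sqrt df)(\sqrt d-f)} .$$
The transmitted signals, receiver scaling, and models are
$$s_k(n)=\frac{g_k(w(n))}{h_k\rho^{n}},\qquad r(n)=\rho^ny(n),\qquad w(n)=-\sum_{j=1}^{n-1}\eta_j\,r(n-j).\tag{7}$$
Plain descent has the same update with $\eta_j$ independent of the age $j$.

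**Result 3:** The energy per nat of (7) equals
$$C(f,\rho)=\frac{\mathrm{av}\big[\psi(f)\,\big(H+J(1+d-2\sqrt d\,\Re f)\big)\big]}{\ln\rho^{-2}}.\tag{8}$$

*Proof:* See Appendix E. ■

Let $\phi(\vartheta)$ be even, integrable on $[-\pi,\pi]$, and bounded below by a positive constant. We use
$$f(\zeta)=\zeta\exp\left(-\frac1{4\pi}\int_{-\pi}^{\pi}\frac{e^{i\vartheta}+\zeta}{e^{i\vartheta}-\zeta}\,\phi(\vartheta)\,d\vartheta\right).$$
Then $|f|^2=e^{-\phi}$ almost everywhere on the circle [17, Ch. II]. The pair $(f,\rho)$ is a filter exactly when
$$\ln\rho^{-2}+\mathrm{av}\left[\phi\,\frac{1-\rho^2}{|1-\rho\zeta|^2}\right]=\ln d .\tag{9}$$
Appendix F shows that $\phi=|1-\rho e^{i\vartheta}|$ attains (3). Without repetitions, this choice takes $(1+o(1))\sqrt\kappa\ln\kappa/(8\pi)$ iterations per nat.

## V. Comparison With Existing Schemes

With full batches, the closed-form EECDA [1, Result 3] sends $s_k(n)=a_ng_k(w(n))/h_k$, where
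$$a_n=\sqrt{MP_{\max}}\,\min_k\frac{h_k}{\|g_k(w(n))\|}.$$
Starting from $w(1)=0$, it sets $w(n+1)=w(n)-\eta\,y(n)/a_n$.

**Result 4:** Let $K\ge2$. For any fixed $\eta>0$ and $P_{\max}$ at which EECDA converges, its energy per nat is at least $H(\kappa-2)/(4KL)$. With equal shares and gains, it is at least $H(\kappa-2)/(4L)$.

*Proof:* See Appendix G. ■

Since $L\to4$, filtered descent saves a factor $\Omega(\sqrt\kappa/\ln^2\kappa)$ over every tuning of EECDA.

The one-pole filters $f=a_1\zeta/(1-a_2\zeta)$, with $a_1>0$ and $a_2\ge0$, give methods with a single momentum term. The case $a_2=0$ is the heavy-ball method. Here $a_1+a_2<1<a_2+a_1\sqrt d=1/\rho$, so
$$\mathrm{av}[\psi(f)]=\frac{a_1^2}{\sqrt{((1-a_2)^2-a_1^2)((1+a_2)^2-a_1^2)}}\ge\frac{a_1}{2\sqrt{d-1}} .$$
Also, $\ln\rho^{-2}\le2a_1(\sqrt d-1)$. By (8), these methods cost $\Omega(\kappa^{3/4})$ when $K\ge2$.

## VI. Conclusions

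For high-dimensional Gaussian regression with noiseless labels, splitting the data makes the energy of over-the-air gradient transmission grow as $\sqrt\kappa\ln^2\kappa$ per nat. We found the sharp constant for all fixed shares and gains, and the exact energy for many identical devices. The channel inversion of EECDA is asymptotically optimal, but its single learning rate is not. Label noise, other feature distributions, and local training steps remain open.

## Appendix

### A. The Large-Dimension Limit

Call the symbols $w^*,z(1),\dots,z(N),z'(1),\dots,z'(N+1)$ *roots*. Let $\mathcal H$ be the real Hilbert space whose orthonormal basis consists of the strings $\ell_{k_1}\cdots\ell_{k_j}a$, where $j\ge0$ and $a$ is a root. The operator $\ell_k$ prepends its symbol. The $\ell_k$ are thus isometries whose ranges are orthogonal to each other and to the roots. Put
$$\hat A_k=(\sqrt{d_k}-\ell_k)(\sqrt{d_k}-\ell_k^\dagger),\qquad\hat A=\sum_k\hat A_k .$$

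An *ideal run* is a solution of (1) and (2) in $\mathcal H$, with $\hat A_k$ in place of $A_k$ and with $w(n)\in\operatorname{span}\{y(1),\dots,y(n-1)\}$. Its energy is $\sum_{k,n}\|s_k(n)\|^2$. With $e=w(N+1)-w^*$, its relative gap is
$$\frac{\langle e,\hat Ae\rangle}{d}=\frac1d\sum_k\|(\sqrt{d_k}-\ell_k^\dagger)e\|^2\ge\frac\delta d\|e\|^2 .\tag{10}$$
The last step uses $\sum_k\|\ell_k^\dagger e\|^2\le\|e\|^2$ and the triangle inequality.

**Lemma 1:** Fix $N$ and a sequence of schemes. With probability tending to one, some ideal run has energy and relative gap at most $1+o(1)$ times those of the scheme. Conversely, a scheme that uses the coefficients of a fixed ideal run has that run's energy and relative gap as limits in probability.

*Proof:* *(a) Reduction to a span.* Rotate $w^*$, the features, and the noise by an independent Haar orthogonal matrix $O$. Run the scheme and rotate all vectors back. The joint law of the energy and the gap is unchanged.

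Let $V$ be the span of the models and received vectors so far. Condition on the data, all noise, the server's randomness, the vectors generated so far, and the restriction $O|_V$. We claim that $O$ is then uniform among the orthogonal matrices with this restriction.

The claim holds initially. The free inner products do not depend on the frame, so the server's next model $\tilde w$, in its own frame, is determined by the conditioning. If its component orthogonal to $OV$ is nonzero, then $O^T$ maps that component to a uniform direction in $V^\perp$. Revealing this direction preserves the claim. So does revealing $Oy(n)$ once $y(n)$ is determined. The claim follows by induction.

Give each such direction an independent chi-distributed length, and add an independent Gaussian component in $V$. This produces a standard Gaussian vector $z'(n)$ that is independent of the data, the noise, and the earlier $z'(j)$. If there is no new direction, draw $z'(n)$ afresh. Hence,
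$$w(n)\in\operatorname{span}\{y(1),\dots,y(n-1),z'(1),\dots,z'(n)\}.$$

*(b) Convergence of Gram matrices.* We use two standard facts. First, independent orthogonally invariant random matrices whose spectral moments converge are asymptotically free [18]. This applies to the $A_k$, whose limits are Marchenko–Pastur laws [16]. Second, the $\hat A_k$ are free in the vector state of a root [19, Lecture 7]. They have the same laws as these limits, since $\hat A_k$ acts on $a,\ell_ka,\dots$ as the Marchenko–Pastur Jacobi matrix, with diagonal $d_k,d_k+1,d_k+1,\dots$ and off-diagonal $-\sqrt{d_k}$.

By concentration of Gaussian quadratic forms, all words $W,W'$ and roots $a,a'$ therefore satisfy
$$M^{-1}\langle W(A)a,W'(A)a'\rangle\to\langle W(\hat A)a,W'(\hat A)a'\rangle$$
in probability. The vectors $W(\hat A)a$ are linearly independent, because each is a nonzero multiple of its own string plus shorter strings. On the span of the words of length at most $N+1$, the linear map $W(\hat A)a\mapsto W(A)a/\sqrt M$ thus changes $\langle u,v\rangle$ by at most $o(1)\|u\|\|v\|$.

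By (a), every realized run is the image under this map of a run in $\mathcal H$ with the same coefficients. The energies agree up to a factor $1+o(1)$, uniformly in the coefficients. By (10), so do the gaps. Finally, project out the strings rooted at the $z'(n)$. This commutes with each $\hat A_k$, increases neither quantity, and yields an ideal run. The converse statement follows from the same convergence. ■

From now on, we work with ideal runs and omit the hats.

### B. The Transfer Function of an Arbitrary Run

For operators $B_1,\dots,B_K$ on a Hilbert space $\mathcal V$, define maps from $\mathcal V$ to $\mathcal V^K$ by $\mathbf Bv=(B_kv)_k$ and $\iota v=(\sqrt{\beta_k}\,v)_k$. The map $\iota$ is an isometry. Put
$$B=\iota^\dagger\mathbf B,\qquad Q=\operatorname{diag}_k\Big(h_k^{-2}\big[(1+d_k)I-\sqrt{d_k}(B_k+B_k^\dagger)\big]\Big).$$

**Lemma 2:** Consider an ideal run with energy $E$ and relative gap at most $\epsilon<\delta/d$. There exist $T\ge\ln(\delta/(d\epsilon))$, a complex Hilbert space $\mathcal V\supset L^2(0,T)$, and finite-rank operators $B_k$ with $\|\mathbf B\|<1$ such that
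$$E=\operatorname{tr}(Q\Gamma),\qquad\text{where }\ \Gamma=(I-\mathbf{BB}^\dagger)^{-1}-I .\tag{11}$$
Moreover, let $v_\omega(t)=e^{i\omega t}/\sqrt T$. There is an entire function $F$, bounded on $\Re s\ge0$ and real on the real axis, such that
$$F(i\omega)=\langle v_\omega,B^\dagger v_\omega\rangle,\qquad F(1/2)\ge d^{-1/2}-1/T .\tag{12}$$

*Proof:* *(a) An invariant subspace.* Write $h_ks_k(n)=(\sqrt{d_k}-\ell_k)u_k(n)$, where
$$u_k(n)=h_k\sum_{j\le n}p_{knj}(\sqrt{d_k}-\ell_k^\dagger)(w(j)-w^*).$$
Let $q(n)=z(n)-\sum_k\ell_ku_k(n)$, and set $q(0)=w^*$ and $u_k(0)=0$. Then
$$y(n)=q(n)+\sum_k\sqrt{d_k}\,u_k(n),\qquad\ell_k^\dagger q(n)=-u_k(n).\tag{13}$$

Let $\mathcal V_n=\operatorname{span}\{w^*,y(1),\dots,y(n)\}$. Every $\ell_k^\dagger$ annihilates $\mathcal V_0$. If $\mathcal V_{n-1}$ is invariant under every $\ell_k^\dagger$, then $u_k(n)\in\mathcal V_{n-1}$. By (13) and induction,
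$$\mathcal V_n=\operatorname{span}\{q(0),\dots,q(n)\},\qquad\ell_k^\dagger\mathcal V_n\subset\mathcal V_{n-1}.$$
Let $B_k$ be the restriction of $\ell_k^\dagger$ to $\mathcal V_N$.

*(b) The energy.* We have $\langle q(n),q(m)\rangle=1_{\{n=m\}}+\langle\mathbf Bq(n),\mathbf Bq(m)\rangle$. The $q(n)$ are therefore a basis of $\mathcal V_N$ that is orthonormal for the form $I-\mathbf B^\dagger\mathbf B$. Hence, $\|\mathbf B\|<1$ and $\sum_nq(n)q(n)^\dagger=(I-\mathbf B^\dagger\mathbf B)^{-1}$. With $\mathbf u(n)=(u_k(n))_k=-\mathbf Bq(n)$, we obtain
$$\sum_n\mathbf u(n)\mathbf u(n)^\dagger=\mathbf B(I-\mathbf B^\dagger\mathbf B)^{-1}\mathbf B^\dagger=\Gamma .$$
Since $\sum_k\|s_k(n)\|^2=\langle\mathbf u(n),Q\mathbf u(n)\rangle$, (11) follows.

*(c) The error.* Let $x\in\mathcal V_N$ satisfy $\langle x,w^*\rangle=1$ and $\langle x,y(n)\rangle=0$ for all $n$. Set $T=\ln\|x\|^2$. Since $\langle x,w^*-w(N+1)\rangle=1$, the squared error is at least $e^{-T}$. The bound on $T$ now follows from (10).

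By (13), $y(n)=(I-\sqrt dB)q(n)$, and also $w^*=(I-\sqrt dB)q(0)$. Testing against every $q(n)$ gives
$$(I-\sqrt dB^\dagger)x=w^* .\tag{14}$$

*(d) The clock.* Choose an orthonormal basis $b_0=w^*,b_1,\dots,b_N$ with $b_n\in\mathcal V_n$ and $x_n=\langle x,b_n\rangle\ge0$. Let $t_n=\ln\sum_{j\le n}x_j^2$, so that $t_0=0$ and $t_N=T$. If $n\ge1$ and $x_n>0$, identify $b_n$ with the unit vector
$$x_n^{-1}e^{t/2}\,1_{(t_{n-1},t_n)}(t)\in L^2(0,T).$$
Place the remaining basis vectors orthogonally to $L^2(0,T)$, and call the resulting complex space $\mathcal V$. Extend each $B_k$ by zero. This preserves (11), and now $x=w^*+e^{t/2}$.

The operator $B^\dagger$ maps $b_j$ into the span of the later basis vectors. Its compression to $L^2(0,T)$ thus has a bounded real kernel $\chi(t,\tau)$ that vanishes for $\tau>t$. Define
$$F(s)=\frac1T\iint\chi(t,\tau)\,e^{-s(t-\tau)}\,d\tau\,dt .$$
Only the inequality in (12) remains to be checked. By (14), $B^\dagger e^{t/2}=d^{-1/2}e^{t/2}-B^\dagger w^*$. Hence,
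$$TF(1/2)=\langle e^{-t/2},B^\dagger e^{t/2}\rangle\ge Td^{-1/2}-1,$$
because $e^{-t/2}$ and $B^\dagger w^*$ have norms at most one. ■

We record three consequences. Let $\gamma(\omega)=1/(\omega^2+1/4)$. The Poisson formula and the Poisson–Jensen inequality for bounded analytic functions [17, Chs. I and II] state that
$$F(\tfrac12)=\int F(i\omega)\gamma(\omega)\frac{d\omega}{2\pi},\qquad\ln|F(\tfrac12)|\le\int\ln|F(i\omega)|\,\gamma(\omega)\frac{d\omega}{2\pi}.\tag{15}$$
Next, (11) and (12) give
$$\langle\iota v_\omega,(I+\Gamma)^{-1}\iota v_\omega\rangle=1-\|B^\dagger v_\omega\|^2\le1-|F(i\omega)|^2 .\tag{16}$$
Finally, the $v_\omega$ are orthonormal on each grid $\theta+(2\pi/T)\mathbb Z$. Averaging a sum over this grid with respect to the offset $\theta$ turns it into $T\int d\omega/2\pi$.

### C. Lower Bound in Result 1

Let $\mu=2(1-d^{-1/2})=4/(\sqrt\kappa+1)$. Take $\mu$ small and $T\ge1/\mu$. Below, $c$ denotes constants that depend only on the shares and gains. Since $\|B_k\|\le1$ and $d_k\to\beta_k<1$, we have $c^{-1}I\preceq Q\preceq cI$.

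*(a) Test vectors.* Put $\sigma(\omega)=2-2\Re F(i\omega)$, so that $\sigma(\omega)\ge1-|F(i\omega)|^2\ge0$. By (12) and (15), some grid satisfies $\sum_\omega\gamma(\omega)\sigma(\omega)\le\mu T+2$. List its points in $[-1/\mu,1/\mu]$ as $\omega_1,\dots,\omega_m$, in order of nondecreasing modulus. Write $v_j,\gamma_j,\sigma_j$ for the corresponding values. Comparing a sum with its integral, we get
$$m\le\frac{cT}\mu,\qquad\sum_j\gamma_j\sigma_j\le\mu T+2,\qquad\sum_j\sqrt{\gamma_j}\ge\frac T\pi\ln\frac1\mu-c .\tag{17}$$

*(b) The form $Q$ is close to $H$ on these vectors.* Let $\Delta_k=B_k-\sqrt{\beta_k}I$. Since $\|\mathbf B\|\le1$,
$$\sum_k\|\Delta_kv_j\|^2=\|\mathbf Bv_j-\iota v_j\|^2\le\sigma_j .$$
The matrix $Y_{ij}=\langle\iota v_i,Q\iota v_j\rangle$ equals $(H+J\delta)I-Z-Z^\dagger$, where
$$Z_{ij}=\sum_k\beta_k\sqrt{d_k}\,h_k^{-2}\langle v_i,\Delta_kv_j\rangle .$$
By Bessel's inequality, $\sum_i|Z_{ij}|^2\le c\sigma_j$. Let $R_j^2=\sum_{i\le j}|(Z+Z^\dagger)_{ij}|^2$. Then $R_j\le\|Z+Z^\dagger\|\le c$. Because $\gamma_j\le\gamma_i$ for $i\le j$,
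$$\sum_j\gamma_jR_j^2\le4\sum_j\gamma_j\sum_i|Z_{ij}|^2\le c\mu T .$$
The Cauchy–Schwarz inequality and (17) now give $\sum_j\sqrt{\gamma_j}R_j\le cT$.

Apply the Gram–Schmidt process to the vectors $Q^{1/2}\iota v_j$, in order. This gives orthonormal vectors $o_j$ and numbers $\lambda_j=\langle o_j,Q^{1/2}\iota v_j\rangle>0$. Each $\lambda_j^2$ is a Schur complement in $Y\succeq c^{-1}I$. Hence,
$$\lambda_j^2\ge Y_{jj}-c\sum_{i<j}|Y_{ij}|^2\ge H-cR_j .$$
It follows that $\lambda_j\ge\sqrt H-cR_j$, and so
$$\sum_j\sqrt{\gamma_j}\,\lambda_j\ge T\Big(\frac{\sqrt H}\pi\ln\frac1\mu-c\Big).$$

*(c) The energy.* Let $E_j=\langle Q^{1/2}o_j,(I+\Gamma)Q^{1/2}o_j\rangle$. By (11), $\sum_jE_j\le E+cm$. By the Cauchy–Schwarz inequality and (16), $\lambda_j^2\le E_j\sigma_j$. A further application of that inequality yields
$$T^2\Big(\frac{\sqrt H}\pi\ln\frac1\mu-c\Big)^2\le\Big(\sum_jE_j\Big)\Big(\sum_j\gamma_j\sigma_j\Big)\le\Big(E+\frac{cT}\mu\Big)(\mu T+2).$$
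Let $\epsilon\to0$, and recall that $T\ge\ln(\delta/(d\epsilon))$. We obtain
$$C^\star\ge\frac1\mu\Big(\frac H{\pi^2}\ln^2\frac1\mu-c\ln\frac1\mu\Big).$$
Since $\mu\sim4/\sqrt\kappa$, this is the lower bound in (3). ■

### D. Lower Bound in Result 2

Let $\phi_d(t)=2\operatorname{arsinh}(\sqrt{1+t^2}/b(d))$. The function $1/(e^\phi-1)$ is convex, and its derivative at $\phi_d(t)$ is $-b^2/(4(1+t^2))$. Integrating the tangent-line inequality, and using (4) and (5), shows that every positive function $\phi$ obeys
$$\int_{\mathbb R}\frac{\phi\,dt}{\pi(1+t^2)}\le\ln d\quad\Longrightarrow\quad\int_{\mathbb R}\frac{dt}{4\pi(e^\phi-1)}\ge C_\infty(d).$$
Both relations are equalities for $\phi=\phi_d$.

Any unit vector $a$ satisfies $\langle a,(I+\Gamma)a\rangle\langle a,(I+\Gamma)^{-1}a\rangle\ge1$. Thus, (16) gives $\langle\iota v_\omega,\Gamma\iota v_\omega\rangle\ge\psi(F(i\omega))$. Summing over a grid and averaging its offset, we get
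$$\operatorname{tr}\Gamma\ge T\int\psi(F(i\omega))\frac{d\omega}{2\pi}.$$
Take $T>\sqrt d$ and $\phi(t)=-\ln|F(it/2)|^2$. By (12) and (15), the premise above holds with $d$ replaced by $d_T=(d^{-1/2}-1/T)^{-2}$. Hence, $\operatorname{tr}\Gamma\ge TC_\infty(d_T)$. The result follows from (11), the bound $Q\succeq(1-\sqrt{d/K})^2I$, and the continuity of $C_\infty$. ■

### E. Proof of Result 3

Let $\ell=\sum_k\sqrt{\beta_k}\ell_k$, which is an isometry. On the span of the vectors $\ell^ja$, with $a$ a root, we have $\ell_k^\dagger=\sqrt{\beta_k}\ell^\dagger$. For $\xi$ in this span, put $u=(\sqrt d-\ell^\dagger)\xi$. Then
$$A_k\xi=\sqrt{\beta_k}(\sqrt{d_k}-\ell_k)u,\qquad A\xi=(\sqrt d-\ell)u,\qquad\|u\|^2=\langle\xi,A\xi\rangle .$$
The span is therefore invariant under $A$. Expanding the squares gives $\|A_k\xi\|^2=\beta_k(1-\beta_k)\|u\|^2+\beta_k^2\|A\xi\|^2$. Hence,
$$\sum_kh_k^{-2}\|A_k\xi\|^2=H\langle\xi,A\xi\rangle+J\|A\xi\|^2 .\tag{18}$$

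The energy of iteration $n$ is (18) evaluated at $\xi(n)=\rho^{-n}(w(n)-w^*)$. In terms of generating functions, (7) reads $\xi=-S(A\xi+z)-\zeta w^*/(\rho-\zeta)$. At the spectral value $\lambda=1+d-2\sqrt d\cos\alpha$, its solution is
$$\xi=-\frac{fz+\zeta(1-\sqrt df)(\sqrt d-f)(\rho-\zeta)^{-1}w^*}{\sqrt d\,(1-2f\cos\alpha+f^2)} .$$
The pole at $\rho$ cancels, and the denominator has modulus at least $\sqrt d(1-\sup|f|)^2$. Both transfer functions are thus analytic and uniformly bounded in the disc. In particular, the contribution of $w^*$ to $\xi(n)$ tends to zero.

The transfer function of the noise is $-d^{-1/2}\sum_{j\ge0}f^{j+1}U_j(\cos\alpha)$, where the $U_j$ are Chebyshev polynomials of the second kind. The spectral law $\nu$ of $A$ at a root is Marchenko–Pastur, and it satisfies $\lambda\,\nu(d\lambda)=(2d/\pi)\sin^2\alpha\,d\alpha$. The $U_j$ are orthonormal for the weight $(2/\pi)\sin^2\alpha$, and $2\cos\alpha\,U_j=U_{j+1}+U_{j-1}$. Since distinct roots generate orthogonal subspaces, Parseval's identity gives
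$$\langle\xi(n),A\xi(n)\rangle\to\mathrm{av}[\psi(f)],\qquad\|A\xi(n)\|^2\to\mathrm{av}\big[\psi(f)(1+d-2\sqrt d\,\Re f)\big].$$
The energy per iteration thus tends to the numerator of (8). The relative gap is $\rho^{2n}\langle\xi(n),A\xi(n)\rangle/d$, which gives the denominator. ■

### F. Upper Bounds in Results 1 and 2

*(a) Result 1.* Take $\phi=|1-\rho\zeta|$, and let $\Lambda=\mathrm{av}[1/|1-\rho\zeta|]$. As $\rho\to1$, $\Lambda\sim\pi^{-1}\ln(1/(1-\rho))$. Equation (9) becomes
$$\ln\rho^{-2}+(1-\rho^2)\Lambda=\ln d,$$
which has a solution by continuity. As $d\downarrow1$, we have $\rho\to1$ and $\ln d\sim4/\sqrt\kappa$. Therefore,
$$\Lambda\sim\frac{\ln\kappa}{2\pi},\qquad\ln\rho^{-2}\sim1-\rho^2\sim\frac{4}{\Lambda\sqrt\kappa}.$$

Since $\psi(f)=1/(e^\phi-1)\le1/\phi$, we have $\mathrm{av}[\psi(f)]\le\Lambda$. The function $W=1+d-2\sqrt d\,\Re f$ is nonnegative, bounded, and harmonic, with $W(0)=d+1$ and $W(\rho)=d-1$. By the Cauchy–Schwarz inequality and the Poisson formula,
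$$\mathrm{av}[\psi(f)W]^2\le\mathrm{av}[W]\,\mathrm{av}\left[\frac W{|1-\rho\zeta|^2}\right]=\frac{d^2-1}{1-\rho^2}=O(\Lambda).$$
Substituting in (8) gives
$$C(f,\rho)\le\frac{H\Lambda+O(\sqrt\Lambda)}{\ln\rho^{-2}}\sim H\,\frac{\sqrt\kappa\ln^2\kappa}{16\pi^2}.$$

*(b) Result 2.* Choose $\rho$ with $d\rho^2>1$. Put $\varrho=(1-\rho)/(1+\rho)$ and $t=\varrho^{-1}\tan(\vartheta/2)$. This substitution maps the Poisson measure in (9) to $dt/(\pi(1+t^2))$. Hence, $\phi=\phi_{d\rho^2}(t)$ satisfies (9).

Since $d\vartheta\le2\varrho\,dt$, we get $\mathrm{av}[\psi(f)]\le4\varrho\,C_\infty(d\rho^2)$. Also, $\ln\rho^{-2}\ge4\varrho$ and $H+JW\le1+(d+2\sqrt d)/K$. Substituting in (8) and letting $\rho\to1$ proves the upper bound in (6). ■

### G. Proof of Result 4

By induction on $n$, the amplitudes of EECDA converge in probability to those of an ideal run. In this run, let $e_n=w(n)-w^*$ and $G_n=\langle e_n,Ae_n\rangle$. The energy of iteration $n$ lies in $[P_{\max},KP_{\max}]$. By (18), it is also at least $Ha_n^2G_n$. Hence,
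$$\|e_{n+1}\|^2=\|(I-\eta A)e_n\|^2+\frac{\eta^2}{a_n^2}\ge\|e_n\|^2-\eta G_n\Big(2-\frac{\eta H}{KP_{\max}}\Big).$$
Convergence thus requires $KP_{\max}>\eta H/2$. Each iteration then costs more than $\eta H/(2K)$. With equal shares and gains, each costs exactly $KP_{\max}$, which exceeds $\eta H/2$.

The component of $e_{n+1}$ generated by the root $w^*$ is $-(I-\eta A)^nw^*$. The $n$th root of its norm tends to $\max_{\lambda\in[\delta,L]}|1-\eta\lambda|$. Convergence therefore also requires $\eta\le2/L$. For $\kappa>2$, the number of iterations per nat is at least
$$\frac{1}{-2\ln(1-\eta\delta)}\ge\frac{1-\eta\delta}{2\eta\delta}\ge\frac{\kappa-2}{2\eta L}.$$
Multiplying this by the cost of an iteration proves the result. For $\kappa\le2$, the claim is trivial. ■
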